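\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[sf,bf]{titlesec}
\usepackage[square,numbers,sort]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\nn}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large\sffamily\bfseries Identifiability versus Sample Size in Unlinked Linear Regression:\\[.5ex]
Sharp Lower Bounds for Independent Light-Tailed Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In unlinked linear regression, covariates and responses come from separate samples. For $d$ independent non-Gaussian covariates, the regression vector is often identifiable, either exactly or up to signs and permutations. We determine how far such statements can be made quantitative when the two samples are independent and of size $n$, the noise is Gaussian, and the regression vector lies in the unit ball. For \emph{every} design with independent, uniformly sub-exponential components, the minimax Euclidean error up to signs and permutations is at least of order $\min\{1,\sqrt{d/\log^3 n}\}$, provided that $n$ is large and $d\ge(\log n)^{1+\delta}$ for a fixed $\delta>0$. This rate is attained for i.i.d.\ Gamma, Laplace and uniform covariates, for which a small constant error therefore costs $\exp(\Theta(d^{1/3}))$ observations. If permutations are not allowed for, each design covered by the lower bound needs $\exp(\Omega(d))$ observations, and a Gamma--Gaussian design needs only $\exp(O(d))$.
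\end{abstract}

\section{Introduction}

When predictors and responses are collected in two different surveys, the data carry information on the two marginal distributions only. Unlinked linear regression (ULR) relates them through
\begin{equation}\label{ULR}
Y\overset{d}{=}\beta_0^{\T}X+\epsilon,
\end{equation}
where $X=(X_1,\dots,X_d)^{\T}$ is independent of the noise $\epsilon$ \cite{AB}. The first question about this model is whether the laws of $X$ and $Y$ determine $\beta_0$.

Balabdaoui, Slawski and Steffani \cite{BSS} give two kinds of positive answers that are valid in arbitrary dimension. If the covariates are independent members of a non-Gaussian scale family with all moments, the standardized coefficients are determined up to signs and permutations. For certain designs made of Gamma variables and one Gaussian variable, $\beta_0$ is determined exactly. They also conjecture that the first conclusion holds for a broad class of independent designs, and propose higher-order cumulants as a tool.

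These are statements about exact equality of laws. With $n$ observations, laws at total variation distance much less than $1/n$ cannot be told apart. We therefore ask how far the results of \cite{BSS} can be improved towards stability: how close must the laws of two responses be before the regression vectors are forced to be close?

The answer depends strongly on $d$. Take any independent covariates with uniformly sub-exponential tails, Gaussian noise, and $d$ large. We construct two vectors in the unit ball that stay a constant distance apart under all sign changes and permutations, although their responses are within $\exp(-cd^{1/3})$ in total variation. Hence no identifiability theorem for such designs can come with a sample size polynomial in $d$. We then show that the exponent $1/3$ is exact for i.i.d.\ Gamma, Laplace and uniform covariates. For these designs, consistent estimation up to signs and permutations is possible if and only if $d=o(\log^3 n)$. For the estimation of $\beta_0$ itself, the condition $d=o(\log n)$ is necessary throughout the same class, and it is sufficient for one of the Gamma--Gaussian designs of \cite{BSS}.

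\section{Problem Statement}\label{sec:problem}

Let $\B$ be the Euclidean unit ball of $\R^d$. Unless stated otherwise, $\epsilon\sim\mathcal N(0,\sigma^2)$ with known $\sigma>0$. Write $P_\beta$ and $F_\beta$ for the law and the distribution function of $Y_\beta=\beta^{\T}X+\epsilon$. We observe $n$ independent copies of $X$ and, independently of these, $n$ independent copies of $Y_{\beta_0}$, where $\beta_0\in\B$. Define
\[
\Delta(\beta,\gamma)=\min_{\Pi}\nn{\beta-\Pi\gamma}_2,\qquad D(\beta,\gamma)=\sup_{y\in\R}|F_\beta(y)-F_\gamma(y)|,
\]
where $\Pi$ ranges over the signed permutation matrices. Thus $\Delta$ is the Euclidean distance between the sorted absolute values. The two kinds of identifiability above correspond to the minimax risks
\[
R_n^{\rm w}=\inf_{\hat\beta}\sup_{\beta_0\in\B}\E\,\Delta(\hat\beta,\beta_0),\qquad
R_n^{\rm s}=\inf_{\hat\beta}\sup_{\beta_0\in\B}\E\,\nn{\hat\beta-\beta_0}_2 .
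\]
Both are at most $1$. The estimator may depend on the law of $X$. Our lower bounds assume the following condition, with a constant $M>0$:
\begin{equation}\tag{E}\label{E}
X_1,\dots,X_d\text{ are independent and }\ \E\exp(|X_j-\E X_j|/M)\le2\ \text{ for all } j .
\end{equation}
The next lemma reduces these bounds to a question about cumulants.

\begin{lemma}\label{lem:tv}
Assume \eqref{E} and let $K\ge1$ be an integer. Suppose that $x,y\in[-1,1]^d$ satisfy $\nn{x}_2^2,\nn{y}_2^2\le7K$, and that $x^{\T}X$ and $y^{\T}X$ have the same first $K$ cumulants. For $0<\tau\le1/4$, the vectors $\beta=\tau x/\sqrt K$ and $\gamma=\tau y/\sqrt K$ then lie in $\B$, and
\[
\TV(P_\beta,P_\gamma)\le C\tau^{cK},
\]
where $c,C>0$ depend only on $M$ and $\sigma$.
\end{lemma}

All our upper bounds use one estimator, which does not require knowledge of the law of $X$. Let $\hat F_n$ be the empirical distribution function of the responses, $X^{(1)},\dots,X^{(n)}$ the observed covariates, and $F_\epsilon$ the distribution function of the noise. We take
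\begin{equation}\label{est}
\hat\beta_n\in\operatorname*{argmin}_{\beta\in\B}\ \sup_{y\in\R}\Big|\hat F_n(y)-\frac1n\sum_{i=1}^nF_\epsilon\big(y-\beta^{\T}X^{(i)}\big)\Big| .
\end{equation}
This is a sup-norm variant of the deconvolution least squares estimator of \cite{AB}.

\section{Fixed dimension and moment matching: a review}

Marcinkiewicz \cite{Mar} proved that for i.i.d.\ non-Gaussian covariates with all moments, $\beta^{\T}X\overset{d}{=}\gamma^{\T}X$ implies $\Delta(\beta,\gamma)=0$. Theorem 3 of \cite{BSS} transfers this to scale families. Theorem 5 of \cite{BSS} concludes that $\beta=\gamma$ when $d\ge3$, the covariates are independent, $X_d$ is Gaussian with nonzero mean, and the others are Gamma variables whose shape parameters have distinct subset sums.

For fixed $d$, Azadkia and Balabdaoui \cite{AB} prove asymptotic normality of their estimator under identifiability and regularity conditions. Subsequent work treats estimation of the law of $\beta_0^{\T}X$ \cite{BDD} and the use of an additional linked sample \cite{BC}. In shuffled regression (see, e.g., \cite{GWX}) both files describe the same units. That is a different experiment, and our lower bounds do not address it. We are not aware of an earlier determination of how the sample size in \eqref{ULR} must grow with the number of independent covariates.

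The closest lower bound that we know is due to Diakonikolas, Kane and Stewart \cite[Proposition 14]{DKS}. They show that estimating the parameters of a sum of $\Omega(1/\tau)$ independent Bernoulli variables to accuracy $\tau$ takes $2^{\Omega(1/\tau)}$ observations. Lemma \ref{lem:tv} follows the same Fourier argument as their Lemma 8. Matching moments is also a standard route to lower bounds for $\ell_1$-norms \cite{CL}, spectra \cite{KV} and unlinked monotone regression \cite{RW}.

Two features of the present problem call for more. First, the accuracy is fixed and $\nn{\beta}_2\le1$, so the difficulty has to come from the dimension. Second, the $X_j$ may have different laws, so matching the power sums of two vectors does not match the cumulants of their responses.

\section{Growing dimension: results and examples}

\subsection{Distant vectors with the same first $K$ cumulants}

The following construction is the core of the paper. Its constants do not depend on the laws of the covariates.

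\begin{theorem}\label{thm:match}
For each $\delta\in(0,1]$ there are $c,K_0>0$ with the following property. Let $K\ge K_0$ be odd, let $K^{1+\delta}\le d\le K^3$, and let $X_1,\dots,X_d$ be independent with finite $K$-th moments. Then there are $x,y\in[-1,1]^d$ with $\nn{x}_2^2,\nn{y}_2^2\le7K$ such that $x^{\T}X$ and $y^{\T}X$ have the same first $K$ cumulants, and
\begin{equation}\label{sep}
\sum_{j=1}^d\psi(y_j)-\sum_{j=1}^d\psi(x_j)\ge\frac{c\,d}{K}
\end{equation}
for some even $1$-Lipschitz function $\psi$. In particular, $\Delta(x,y)\ge c\sqrt d/K$.
\end{theorem}

It is helpful to compare this with the obvious attempt. For i.i.d.\ covariates, consider the unit vectors with $d$ and with $d/2$ equal nonzero entries. Both responses are nearly Gaussian. Their fourth cumulants, however, differ by $|\kappa_4(X_1)|/d$, so $O(d^2)$ observations separate them whenever $\kappa_4(X_1)\ne0$.

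In Theorem \ref{thm:match}, most coordinates are of order $1/K$, and they move by an amount comparable to their size. At most $K$ further coordinates may be of order one, and these move by only $O(K^{-3})$. The movements are coordinated so that their effects on the first $K$ cumulants cancel exactly. In this way a few strong covariates conceal a large change among many weak ones.

\subsection{A lower bound for estimation up to signs and permutations}

\begin{theorem}\label{thm:lower}
Assume \eqref{E} and fix $\delta\in(0,1]$. There are $c,n_0>0$, depending only on $\delta,M,\sigma$, such that
\[
R_n^{\rm w}\ge c\,\min\Big\{1,\frac{\sqrt d}{(\log n)^{3/2}}\Big\}
\qquad\text{whenever } n\ge n_0 \text{ and } d\ge(\log n)^{1+\delta}.
\]
Moreover, for all sufficiently large $d$ there are $\beta,\gamma\in\B$ with $\Delta(\beta,\gamma)\ge c$ and $\TV(P_\beta,P_\gamma)\le\exp(-cd^{1/3})$.

If in addition every $X_j$ has a density bounded by $M$, both assertions hold for an arbitrary noise law, including $\epsilon=0$, with constants depending only on $\delta$ and $M$.
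\end{theorem}

Since $R_n^{\rm w}$ is nonincreasing in $n$, it stays above a positive constant for all $n\le\exp(d^{1/3})$ once $d$ is large. The last part of the theorem shows that this is not a cost of removing the noise.

\subsection{Examples of designs for which the bound is attained}

For three standard families, Marcinkiewicz's theorem has the following stable version.

\begin{theorem}\label{thm:upper}
Let $X_1,\dots,X_d$ be i.i.d.\ with a Gamma, Laplace or uniform law. There is a constant $C$, depending only on this law and on $\sigma$, such that for all $d\ge1$, $L\ge1$ and $\beta,\gamma\in\B$,
\[
D(\beta,\gamma)\le e^{-L}\quad\Longrightarrow\quad\Delta(\beta,\gamma)\le C\Big(\frac1L+\frac{\sqrt d}{L^{3/2}}\Big).
\]
For $n\ge2$, the estimator \eqref{est} satisfies
\[
\sup_{\beta_0\in\B}\E\,\Delta(\hat\beta_n,\beta_0)\le C\Big(\frac1{\log n}+\frac{\sqrt d}{(\log n)^{3/2}}\Big).
\]
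\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} together give the minimax rate.

\begin{corollary}\label{cor}
For the designs of Theorem \ref{thm:upper}, fixed $\delta\in(0,1]$, $n\ge n_0$ and $d\ge(\log n)^{1+\delta}$,
\[
R_n^{\rm w}\asymp\min\Big\{1,\sqrt{d/\log^3n}\Big\}.
\]
For any sequence $d=d_n$, we have $R_n^{\rm w}\to0$ if and only if $d_n=o(\log^3n)$.
\end{corollary}

\subsection{The cost of strong identifiability}

Assigning each coefficient to its covariate is much more expensive than recovering the sorted coefficients.

\begin{theorem}\label{thm:strong}
\begin{itemize}
\item[\rm(a)] Under \eqref{E}, $R_n^{\rm s}\ge c\,n^{-C/d}$ for all $n\ge1$ and $d\ge2$, where $c,C>0$ depend only on $M$ and $\sigma$.
\item[\rm(b)] Let $d\ge3$, and let $X_j\sim\mathrm{Gamma}(1+2^{-j},1)$, $j<d$, and $X_d\sim\mathcal N(1,1)$ be independent. There are $c,C>0$, depending only on $\sigma$, such that for all $\beta,\gamma\in\B$ and $n\ge1$,
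\[
\nn{\beta-\gamma}_2\le5\,D(\beta,\gamma)^{c/d}
\qquad\text{and}\qquad
\sup_{\beta_0\in\B}\E\,\nn{\hat\beta_n-\beta_0}_2\le C\,n^{-c/d}.
\]
\end{itemize}
\end{theorem}

The design in (b) satisfies \eqref{E} with an absolute constant $M$. It also satisfies the assumptions of \cite[Theorem 5]{BSS}, because the fractional part of a subset sum of the shapes determines the subset. For this design, a small error $\tau$ costs $(1/\tau)^{\Theta(d)}$ observations. By (a), no other choice of shapes, or of any independent covariates satisfying \eqref{E} with a fixed $M$, improves the order of this exponent.

\section{Discussion}

For independent sub-exponential covariates and Gaussian noise, the two kinds of identifiability studied in \cite{BSS} have different prices. In the most favorable designs, a small constant error takes $\exp(\Theta(d^{1/3}))$ observations up to signs and permutations, and $\exp(\Theta(d))$ observations otherwise. These are worst-case statements over $\beta_0\in\B$. They leave room for better guarantees under sparsity or other restrictions.

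Several questions remain. We have not determined the exact order of $R_n^{\rm w}$ when $d\le(\log n)^{1+o(1)}$. We have not treated heavier tails, or the multi-response model of \cite[\S4.6]{BSS}, and we make no claim about the cost of computing \eqref{est}. Finally, the proof of Theorem \ref{thm:upper} relies on product formulas for three particular families. We expect, but have not proved, that only the size of their cumulants matters:

\medskip
\noindent\emph{The conclusion of Theorem \ref{thm:upper} holds for every i.i.d.\ design satisfying \eqref{E} for which $|\kappa_{2k}(X_1)|\ge c^k(2k)!$ for some $c>0$ and all $k\ge1$.}

\subsection*{Appendix: Proofs}

We write $\Phi_Z$ for the characteristic function of $Z$, $T_N$ for the Chebyshev polynomial of degree $N$, and $\clip(u)=\max\{-1,\min\{1,u\}\}$. The constants $c,C$ may change from line to line. We use four classical facts \cite{BE}. If $p$ has degree at most $N$ and $|p|\le1$ on $[-1,1]$, then
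\begin{itemize}
\item $|p'|\le N^2$ on $[-1,1]$ (Markov's inequality);
\item $|p'(u)|\le N/\sqrt{1-u^2}$ for $|u|<1$ (Bernstein's inequality);
\item $|p(z)|\le(1+2|z|)^N$ for all $z\in\mathbb C$, also for complex coefficients (Bernstein's growth bound).
\end{itemize}
Further, a monic polynomial of degree $N$ reaches modulus at least $(l/4)^N$ on every closed interval of length $l$ (Chebyshev's bound).

We also use Le Cam's two-point bound. If $\TV(P_\beta,P_\gamma)\le1/(2n)$, the laws of the data under $\beta$ and $\gamma$ are within $1/2$ in total variation. The triangle inequality then gives
\begin{equation}\label{lecam}
R_n^{\rm w}\ge\Delta(\beta,\gamma)/4,\qquad R_n^{\rm s}\ge\nn{\beta-\gamma}_2/4 .
\end{equation}

\subsubsection*{Proof of Lemma \ref{lem:tv}}

Clearly $\nn\beta_2^2,\nn\gamma_2^2\le7/16$. Put $\rho=1/(2M)$. For complex $|z|\le\rho$, condition \eqref{E} gives $|\E e^{z(X_j-\E X_j)}-1|\le\sqrt2-1$. The logarithm of this expectation is thus analytic and bounded by $1$, and Cauchy's estimate yields $|\kappa_k(X_j)|\le k!\,\rho^{-k}$ for $k\ge2$.

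Let $t_0=\rho\sqrt{K/\tau}$. For $|t|\le t_0$ we have $|\beta_jt|/\rho\le\sqrt\tau|x_j|\le1/2$, and likewise for $\gamma$. Since $|e^u-e^v|\le|u-v|$ when $u,v$ have nonpositive real parts,
\[
|\Phi_{Y_\beta}(t)-\Phi_{Y_\gamma}(t)|\le\sum_{k>K}\tau^{k/2}\sum_j\big(|x_j|^k+|y_j|^k\big)\le28K\tau^{(K+1)/2}.
\]
By Plancherel's theorem, the difference $g$ of the densities of $Y_\beta$ and $Y_\gamma$ satisfies
\begin{equation}\label{planch}
2\pi\nn g_{L^2}^2\le2t_0(28K)^2\tau^{K+1}+4\int_{|t|>t_0}|\Phi_\epsilon(t)|^2\,dt .
\end{equation}
The first term is at most $CK^{5/2}\tau^K\le C\tau^{K/2}$. The second is at most $C\exp(-\sigma^2\rho^2K/\tau)\le C\tau^{cK}$. Finally, $Y_\beta$ and $Y_\gamma$ have the same mean and bounded variances. The Cauchy--Schwarz and Chebyshev inequalities therefore give $\nn g_{L^1}\le\sqrt{2A}\,\nn g_{L^2}+C/A^2$ for every $A>0$. Take $A=1/\nn g_{L^2}$. \qed

\subsubsection*{Proof of Theorem \ref{thm:match}}

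Define polynomial curves $g_j(u)=(\kappa_k(X_j)u^k)_{k=1}^K$ in $\R^K$. Then $G(x)=\sum_jg_j(x_j)$ is the vector of the first $K$ cumulants of $x^{\T}X$. For $\ell\in\R^K$, let $p_{j,\ell}(u)=\langle\ell,g_j'(u)\rangle$, a polynomial of degree less than $K$.

Set $q=\lceil56/\delta\rceil$, and take $a$ and $W$ from Lemma \ref{lem:aux} at the end of this appendix. Let $\psi(u)=\int_0^uW(Kv)\,dv$. This function is even, $1$-Lipschitz and continuously differentiable. Throughout, $K$ is large in terms of $\delta$. We shall construct a box $Q=\prod_jI_j\subset[-1,1]^d$ in which $\sum_j\psi(x_j)$ can be increased while $G$ stays fixed. The half-length of $I_j$ is denoted by $r_j$.

Step 1 adapts the classical maximal-volume choice of a basis. Step 3 is a penalization in the manner of Ekeland \cite{Ek}. Solving moment equations exactly through small displacements of many points is an idea familiar from the theory of designs \cite{BRV}.

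\medskip\noindent\emph{Step 1: the large coordinates.}
Consider all sets $J\subset\{1,\dots,d\}$ and points $z_j\in[-1,1]$, $j\in J$, for which the vectors $g_j'(z_j)$, $j\in J$, are linearly independent. Choose $|J|$ as large as possible. Subject to this, choose $J$ and the points to maximize the volume $V=\nn{\bigwedge_{j\in J}g_j'(z_j)}_2$. Then $|J|\le K\le d/2$. For $j\in J$, let $I_j\subset[-1,1]$ be a closed interval containing $z_j$ with $r_j=1/(4K^3)$.

The wedge product is a vector-valued polynomial of degree less than $K$ in each variable, with norm at most $V$ on $[-1,1]^J$. By Markov's inequality, its partial derivatives have norm at most $K^2V$. Hence its norm is at least $V/2$ at every $(u_j)\in\prod_{j\in J}I_j$.

Fix such a point, an index $i\notin J$ and $v\in[-1,1]$. By maximality of $|J|$, we can write $g_i'(v)=\sum_{j\in J}b_jg_j'(u_j)$. Replacing the $j$-th factor of the wedge product by $g_i'(v)$ multiplies the product by $b_j$. Maximality of $V$ thus gives $|b_j|\le2$. Consequently, for all $\ell\in\R^K$,
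\begin{equation}\label{control}
\nn\ell_*:=\max_{i\notin J}\ \max_{|v|\le1}|p_{i,\ell}(v)|\le2\sum_{j\in J}|p_{j,\ell}(u_j)| .
\end{equation}
If $J$ is empty, all $g_i'$ vanish and \eqref{control} is trivial.

\medskip\noindent\emph{Step 2: the small coordinates.}
Let $S_i$, $i\notin J$, be i.i.d.\ with the density $\frac32(1+|s|)^{-4}$ conditioned on $[-K/2,K/2]$. The unconditioned density has second moment $1$, so $\E S_i^2\le1$. Put
\[
I_i=\Big[\frac{S_i-a}K,\frac{S_i+a}K\Big],\qquad r_i=\frac aK,\qquad Z_i(\ell)=\min_{u\in I_i}|\psi'(u)-p_{i,\ell}(u)| .
\]
Fix $\ell$ with $\nn\ell_*\le K^6$. Lemma \ref{lem:aux}, applied to $s\mapsto p_{i,\ell}(s/K)$, provides a nonrandom point $s_i$ such that
\[
Z_i(\ell)\ge Z_i':=a(1+|s_i|)^4\,\mathbf 1\{|S_i-s_i|\le a\},\qquad0\le Z_i'\le K^{28/q}\le K^{\delta/2}.
\]
The event in the indicator has probability at least $\frac{3a}{16}(1+|s_i|)^{-4}$. Hence $\E Z_i'\ge a^2/6$ and $\E\sum_{i\notin J}Z_i'\ge a^2d/12$. A sum of independent $[0,B]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/(8B)}$ (Chernoff's bound). Therefore
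\[
\mathbb P\Big(\sum_{i\notin J}Z_i(\ell)\le\frac{a^2d}{24}\Big)\le\exp\big(-a^2K^{1+\delta/2}/96\big).
\]
The ball $\{\nn\ell_*\le K^6\}$ has an $(a^2/48)$-net in the seminorm $\nn\cdot_*$ with at most $(1+96K^6/a^2)^K$ points. For large $K$, a union bound over this net has total probability at most $1/4$. Each $Z_i$ is $1$-Lipschitz for $\nn\cdot_*$, and $\mathbb P(\sum_iS_i^2>2d)\le1/2$. We may thus fix an outcome for which
\begin{equation}\label{nofit}
\sum_{i\notin J}S_i^2\le2d,\qquad\sum_{i\notin J}Z_i(\ell)>\frac{a^2d}{48}\quad\text{whenever }\nn\ell_*\le K^6 .
\end{equation}
Every $u\in Q$ then satisfies $\nn u_2^2\le K+K^{-2}\sum_{i\notin J}(|S_i|+1)^2\le K+6d/K^2\le7K$.

\medskip\noindent\emph{Step 3: moving inside the box.}
Let $\Psi(u)=\sum_{i\notin J}\psi(u_i)$ and $m=a^3d/(48K)$. We claim that
\begin{equation}\label{slope}
\sum_{j=1}^dr_j\,|\partial_j\Psi(u)-p_{j,\ell}(u_j)|>m\qquad\text{for all }u\in Q,\ \ell\in\R^K .
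\end{equation}
If $\nn\ell_*\le K^6$, this follows from \eqref{nofit}. Otherwise, by \eqref{control}, the terms with $j\in J$ contribute at least $K^3/8$, which exceeds $m$ because $d\le K^3$.

Let $x$ be the center of $Q$ and $N(u)=\max_j|u_j-x_j|/r_j$. For $\lambda>0$, let $u^\lambda$ maximize
\[
\Psi(u)-\Psi(x)-\lambda\nn{G(u)-G(x)}_2^2-mN(u)
\]
over $Q$. The maximum is nonnegative, since the value at $x$ is zero.

Suppose that $N(u^\lambda)<1$. With $\ell=2\lambda(G(u^\lambda)-G(x))$, the smooth part of the objective has partial derivatives $v_j=\partial_j\Psi(u^\lambda)-p_{j,\ell}(u_j^\lambda)$. In the direction $(r_j\operatorname{sign}v_j)_j$, this part increases at a rate greater than $m$ by \eqref{slope}, whereas $mN$ increases at a rate of at most $m$. This contradicts maximality. Hence $N(u^\lambda)=1$, and so
\[
\Psi(u^\lambda)-\Psi(x)\ge m+\lambda\nn{G(u^\lambda)-G(x)}_2^2 .
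\]
The left side is bounded. Any limit point $y\in Q$ of $u^\lambda$ as $\lambda\to\infty$ therefore satisfies $G(y)=G(x)$ and $\Psi(y)-\Psi(x)\ge m$.

The coordinates in $J$ change $\sum_j\psi$ by at most $1/(4K^2)\le m/2$. This proves \eqref{sep} with $c=a^3/96$. Since $\psi$ is even and $1$-Lipschitz, the left side of \eqref{sep} is at most $\nn{y-\Pi x}_1\le\sqrt d\,\nn{y-\Pi x}_2$ for every signed permutation $\Pi$. The bound on $\Delta$ follows. \qed

\subsubsection*{Proof of Theorem \ref{thm:lower}}

Let $K$ be the smallest odd integer above $C_1\log n$, where $C_1$ is a large constant, and put $d'=\min\{d-K,K^3\}$. For $n\ge n_0$ we have $d'\ge K^{1+\delta/2}$ and $d'\ge\min\{d/2,K^3\}$. Apply Theorem \ref{thm:match}, with $\delta/2$ in place of $\delta$, to the first $d'$ covariates. Pad $x$ and $y$ with zeros, which does not change $\Delta$. Lemma \ref{lem:tv} with $\tau=1/4$ gives $\beta,\gamma\in\B$ such that
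\[
\Delta(\beta,\gamma)\ge c\sqrt{d'}/K^{3/2},\qquad\TV(P_\beta,P_\gamma)\le Ce^{-cK}\le1/(2n).
\]
The first assertion follows from \eqref{lecam}. For the second, use the same construction with the largest odd $K$ for which $K^3+K\le d$.

Now suppose that the densities are bounded by $M$. Adding independent noise cannot increase total variation, so we may take $\epsilon=0$. Before padding with zeros, append to both $x$ and $y$ a block of $K$ entries equal to $2$. The left side of \eqref{sep} is unchanged and $d'+K\le2d'$, so the lower bound on $\Delta$ loses at most a factor $\sqrt2$. After scaling, the squared norms are at most $7/16+1/4<1$.

The new block contributes $\epsilon^*=(2\sqrt K)^{-1}\sum_{j=d'+1}^{d'+K}X_j$ to both responses. This variable has bounded variance and takes the place of the noise in the proof of Lemma \ref{lem:tv}. Only the last integral in \eqref{planch}, with $t_0=2\rho\sqrt K$, needs a new bound.

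Let $|u|\ge\rho$ and write $|\Phi_{X_j}(u)|=\E\cos(uX_j-b)$ with a suitable real $b$. Since $\operatorname{Var}X_j\le2M^2$, we have $\mathbb P(|X_j-\E X_j|>3M)\le1/4$. Put $\vartheta=\min\{1,1/(40M^2)\}$. The set of $v$ with $|v-\E X_j|\le3M$ and $\cos(uv-b)>\cos\vartheta$ has length at most $10M\vartheta$, hence probability at most $1/4$. Thus $|\Phi_{X_j}(u)|\le\theta:=(1+\cos\vartheta)/2<1$. Also, $\int|\Phi_{X_j}|^2\le2\pi M$ by Plancherel's theorem. It follows that
\[
\int_{|t|>t_0}|\Phi_{\epsilon^*}(t)|^2\,dt\le4\pi M\sqrt K\,\theta^{2K-2}\le Ce^{-cK},
\]
and the rest of the argument is unchanged. \qed

\subsubsection*{Proof of Theorem \ref{thm:upper}}

Put $\eta=e^{-L}$, $h_\beta(t)=\sum_j\log(1+\beta_j^2t^2)$ and $H=h_\beta-h_\gamma$. Note that $0\le h_\beta(t)\le t^2$, so $|H(t)|\le t^2$.

\medskip\noindent\emph{Step 1: $H$ is small on a long interval.}
Let $\tilde Y_\beta$ be the difference of two independent copies of $Y_\beta$. Its law does not depend on the location of the covariates. The distribution functions of $\tilde Y_\beta$ and $\tilde Y_\gamma$ differ by at most $2\eta$. By rescaling the response, which only changes $\sigma$, we may fix the scale of the covariates.

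For the $\mathrm{Gamma}(\alpha,1)$ law,
\[
\Phi_{\tilde Y_\beta}(t)=\exp(-\sigma^2t^2-\alpha h_\beta(t))\ge e^{-Ct^2}.
\]
The same formula holds for the standard Laplace law with $\alpha=2$. Integration by parts and Chebyshev's inequality give
\[
|\Phi_{\tilde Y_\beta}(t)-\Phi_{\tilde Y_\gamma}(t)|\le|t|\int\min\{2\eta,C/y^2\}\,dy\le C|t|\sqrt\eta .
\]
Hence $|H(t)|\le C\sqrt\eta\,e^{Ct^2}$.

For the uniform law on $[-\pi,\pi]$, Euler's product for $\sinh$ gives
\[
\E e^{t\tilde Y_\beta}=\exp\Big(\sigma^2t^2+2\sum_{k\ge1}h_\beta(t/k)\Big)\in[1,e^{Ct^2}].
\]
Each tail of $\tilde Y_\beta$ is therefore at most $e^{-cy^2}$. The two moment generating functions differ by at most $|t|\int e^{ty}\min\{2\eta,e^{-cy^2}\}\,dy\le A_t:=C\sqrt\eta\,e^{Ct^2}$. Thus $H_1(t)=\sum_kH(t/k)$ satisfies $|H_1(t)|\le\min\{A_t,2t^2\}$. M\"obius inversion, justified by absolute convergence, gives $H(t)=\sum_k\mu(k)H_1(t/k)$. Hence
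\[
|H(t)|\le\sum_{k\ge1}\min\{A_t,2t^2/k^2\}\le2|t|\sqrt{2A_t}.
\]
In all three cases $|H(t)|\le C\eta^{1/4}e^{Ct^2}$. With $T=c_0\sqrt L$ and $c_0$ small enough, we obtain
\begin{equation}\label{Hsmall}
|H(t)|\le\min\{C\eta^{1/8},t^2\}\le C\eta^{1/16}\,t,\qquad0\le t\le T .
\end{equation}

\medskip\noindent\emph{Step 2: a hyperbolic change of variables.}
Define $u_j,u_j'\ge0$ by $\sinh u_j=T|\beta_j|$ and $\sinh u_j'=T|\gamma_j|$. We have $\cosh(v+u)\cosh(v-u)=\cosh^2v+\sinh^2u$ and $(\log\cosh)''=\cosh^{-2}$. For $u\ge0$, these identities give
\[
\log\Big(1+\frac{\sinh^2u}{\cosh^2v}\Big)=\int_\R\frac{(u-|y|)_+}{\cosh^2(v-y)}\,dy .
\]
The two factors of this convolution have Fourier transforms $2(1-\cos\xi u)/\xi^2$ and $\pi\xi/\sinh(\pi\xi/2)$. Summing over $j$, we find
\[
\sum_j\big(\cos\xi u_j'-\cos\xi u_j\big)=\frac{\xi\sinh(\pi\xi/2)}{2\pi}\int_\R H\Big(\frac T{\cosh v}\Big)e^{i\xi v}\,dv .
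\]
By \eqref{Hsmall}, the integral has modulus at most $CTe^{-L/16}$. The prefactor is at most $Ce^{2|\xi|}$. With $\Lambda=L/64$, it follows that
\begin{equation}\label{cosines}
\Big|\sum_j\big(\cos\xi u_j'-\cos\xi u_j\big)\Big|\le CTe^{-L/32},\qquad|\xi|\le\Lambda .
\end{equation}

\medskip\noindent\emph{Step 3: smoothing.}
Let $I$ be uniform on $\{1,\dots,d\}$, and let $U=\pm u_I$ and $U'=\pm u_I'$ with an independent fair sign. Let $Z$ be independent of these, with density proportional to $(\sin(z/4)/z)^4$. Then $\Phi_Z$ vanishes outside $[-1,1]$, $\E Z^2<\infty$, and $\mathbb P(|Z|>z)\le Cz^{-3}$.

Put $S(y)=\min\{|\sinh y|/T,1\}$, so that $S(U)=|\beta_I|$ and $S(U')=|\gamma_I|$. Write $\mathcal W$ for the quadratic Wasserstein distance between the laws of two variables. Since the monotone coupling is optimal on the line,
\[
\Delta(\beta,\gamma)^2=d\,\mathcal W^2\big(S(U),S(U')\big).
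\]
On the event $|Z|\le\Lambda$ we have $|S(U+Z/\Lambda)-S(U)|\le e\cosh(U)|Z|/(T\Lambda)$. Moreover, $\E\cosh^2U\le1+T^2/d$. Therefore
\begin{equation}\label{smooth}
d\,\mathcal W^2\big(S(U),S(U+Z/\Lambda)\big)\le C\,\frac{d+T^2}{T^2\Lambda^2}+\frac{Cd}{\Lambda^3}\le C\Big(\frac d{L^3}+\frac1{L^2}\Big),
\end{equation}
and the same holds for $U'$.

By \eqref{cosines} and Fourier inversion, the densities of $U+Z/\Lambda$ and $U'+Z/\Lambda$ differ everywhere by at most $C\Lambda Te^{-L/32}/d$. As $S$ is constant outside $[-T,T]$, the images of these two laws under $S$ are within $C\Lambda T^2e^{-L/32}/d$ in total variation. For laws on $[0,1]$, $\mathcal W^2$ is at most the total variation distance. Hence
\[
d\,\mathcal W^2\big(S(U+Z/\Lambda),S(U'+Z/\Lambda)\big)\le CL^2e^{-L/32}\le C/L^2 .
\]
Together with \eqref{smooth} and the triangle inequality, this proves the first assertion.

\medskip\noindent\emph{Step 4: the estimator.}
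Conditioning on the noise shows that the average in \eqref{est} differs from $F_\beta(y)$ by at most the largest discrepancy between the empirical and true probabilities of a half-space in $\R^d$. For a class of sets of VC dimension $v$, this discrepancy has expectation at most $C\sqrt{v/n}$ \cite[Theorem 8.3.23]{Ver}. Here $v=d+1$, and the same bound covers $\hat F_n$. The definition of $\hat\beta_n$ then gives $\E D(\hat\beta_n,\beta_0)\le C\sqrt{d/n}$, whence
\begin{equation}\label{fit}
\mathbb P\big(D(\hat\beta_n,\beta_0)>n^{-1/4}\big)\le C\sqrt d\,n^{-1/4}.
\end{equation}
Apply the first assertion with $L=\frac14\log n$, and use $\Delta\le2$ on the exceptional event. The case $n<e^4$ is covered by enlarging $C$. \qed

\subsubsection*{Proof of Theorem \ref{thm:strong}}

\emph{Part (a).} Let $K=\lfloor d/2\rfloor$, so that $2K\le d\le3K$. Identify the sphere $\mathbb S^K$ with the real polynomials $p$ of degree at most $K$ whose coefficient vector has norm one. Such a polynomial has at most $K$ zeros. The $(K+1)$-th smallest of $|p(1)|,\dots,|p(d)|$ is thus positive, and by compactness it is at least some $e_0>0$ on $\mathbb S^K$.

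Define $x(p)\in[0,1]^d$ by $x_j(p)=\frac12\{1+\clip(p(j)/e_0)\}$. Then $x(p)$ and $x(-p)$ differ by $1$ in at least $d-K\ge K$ coordinates. By the Borsuk--Ulam theorem, every continuous map $\mathbb S^K\to\R^K$ takes the same value at some pair of antipodal points. So for some $p$, the variables $x(p)^{\T}X$ and $x(-p)^{\T}X$ have the same first $K$ cumulants.

Lemma \ref{lem:tv} now gives $\beta,\gamma\in\B$ with $\nn{\beta-\gamma}_2\ge\tau$ and $\TV(P_\beta,P_\gamma)\le C\tau^{cK}$, where we may assume $C\ge1$. Take $\tau=\min\{1/4,(2Cn)^{-1/(cK)}\}$ and apply \eqref{lecam}.

\medskip\noindent\emph{Part (b).} Let $\eta=D(\beta,\gamma)$ and $0<\tau\le1/2$. We show that, for a sufficiently large $C_1=C_1(\sigma)$,
\begin{equation}\label{goal}
\eta\le\tau^{C_1d}\quad\Longrightarrow\quad\nn{\beta-\gamma}_2\le5\tau .
\end{equation}
For $\tau>1/2$ the conclusion is trivial, so \eqref{goal} implies the first inequality in (b). The second then follows from \eqref{fit} if $d\le\log n$, and is trivial otherwise.

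Call a quantity \emph{negligible} if its modulus is at most $\sqrt\eta\,\tau^{-Cd}$ for some $C=C(\sigma)$ not depending on $C_1$. Write $\alpha_j=1+2^{-j}$, and define
\[
\nu=\sum_{j<d}\alpha_j(\delta_{\beta_j}-\delta_{\gamma_j}),\qquad
f(z)=\int\frac x{1-zx}\,d\nu(x)+(\beta_d-\gamma_d)+(\beta_d^2-\gamma_d^2)z .
\]
Let $x_1,\dots,x_{2d-2}$ list the $\beta_j$ and $\gamma_j$ with $j<d$, and put $P(z)=\prod_k(1-zx_k)$. Then $fP$ is a polynomial of degree at most $2d$.

\medskip\noindent\emph{Step 1: $fP$ is negligible on $|z|\le\sqrt d/\tau$.}
Both responses have fourth moments at most $Cd^2$. Hence $|F_\beta(y)-F_\gamma(y)|\le\min\{\eta,Cd^2/y^4\}$, and
\[
\int(1+|y|)\,|F_\beta(y)-F_\gamma(y)|\,dy\le Cd^2\sqrt\eta .
\]
Let $|t|\le\sqrt d$. Integration by parts shows that $\Phi_{Y_\beta}-\Phi_{Y_\gamma}$ and its derivative are negligible at $t$. Both characteristic functions have modulus at least $e^{-Cd}$ there, and their derivatives are bounded by $C\sqrt d$. Thus
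\[
if(it)=\Phi_{Y_\beta}'(t)/\Phi_{Y_\beta}(t)-\Phi_{Y_\gamma}'(t)/\Phi_{Y_\gamma}(t)
\]
is negligible. So is $(fP)(it)$, because $|P(it)|\le e^{t^2}\le e^d$. Bernstein's growth bound extends this to the disc at the cost of a factor $(3/\tau)^{2d}$.

\medskip\noindent\emph{Step 2: contours on which $f$ is negligible.}
Let $s\ge\tau/\sqrt d$. For $r\in[s,(1+\tau)s]$, put $q_k=\big|r-|x_k|\big|/r$. If $|x_k|>4s$, then $q_k\ge1$. Otherwise $q_k\le3$, so that $\min\{1,q_k\}\ge q_k/3$. Chebyshev's bound, applied to $\prod_{|x_k|\le4s}(r-|x_k|)$, therefore provides $r\in[s,(1+\tau)s]$ with
\[
\prod_k\min\{1,q_k\}\ge(\tau/18)^{2d}.
\]
Consider the circle $|z|=1/r$ and the two circles with diameters $[0,1/r]$ and $[-1/r,0]$. On each of them, $|1-zx_k|\ge\min\{1,q_k\}$. For the first circle this is the triangle inequality. For the other two, write $1/z=\pm r+iy$ and note that
\[
|1-zx_k|^2=\frac{(\pm r-x_k)^2+y^2}{r^2+y^2}.
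\]
Hence $|P|\ge(\tau/18)^{2d}$ on the three circles, and $f$ is negligible on them by Step 1.

\medskip\noindent\emph{Step 3: the Gamma coordinates.}
The residue of $x/(1-zx)$ at $z=1/x$ is $-1$. Integrating $f$ over the last two circles shows that $\nu((r,\infty))$ and $\nu((-\infty,-r))$ are negligible. Both are integer multiples of $2^{1-d}$, so both vanish if $C_1$ is large. Since the subset sums of the $\alpha_j$ are distinct,
\[
\{j<d:\beta_j>r\}=\{j<d:\gamma_j>r\},\qquad\{j<d:\beta_j<-r\}=\{j<d:\gamma_j<-r\}.
\]
Thus no interval $[s,(1+\tau)s]$ with $s\ge\tau/\sqrt d$ lies strictly between the positive parts $\beta_j^+$ and $\gamma_j^+$. This gives $|\beta_j^+-\gamma_j^+|\le\tau\beta_j^++\frac32\tau/\sqrt d$. The same holds for the negative parts. Consequently $|\beta_j-\gamma_j|\le\tau|\beta_j|+3\tau/\sqrt d$, and $\sum_{j<d}(\beta_j-\gamma_j)^2\le16\tau^2$.

\medskip\noindent\emph{Step 4: the Gaussian coordinate.}
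Take $s=\tau/\sqrt d$ in Step 2, so that $r\le\tau$, and let $m_k=\int_{|x|<r}(x/r)^k\,d\nu(x)$. In the Laurent expansion of $f$ on $|z|=1/r$, atoms with $|x|>r$ contribute only negative powers. The constant term is $\beta_d-\gamma_d+rm_1$. For $k\ge3$, the coefficient of $z^{k-1}$ is $r^km_k$. By Cauchy's estimate, $\beta_d-\gamma_d+rm_1$ is negligible, and so is $rm_k$, uniformly in $k\ge3$.

Let $N=2d+1$. The polynomial $T_N$ is odd, its linear coefficient is $\pm N$, and the absolute values of its coefficients sum to at most $3^N$. Since $\nu$ has total variation at most $4d$, integrating $T_N(x/r)$ over $|x|<r$ gives
\[
N|m_1|\le4d+3^N\max_{3\le k\le N}|m_k| .
\]
Hence $|\beta_d-\gamma_d|$ exceeds $2r$ by at most a negligible amount, and is at most $3\tau$ if $C_1$ is large. Together with Step 3, this proves \eqref{goal}. \qed

\subsubsection*{Auxiliary Lemma}

The following lemma says that a polynomial of degree $K$ on $[-K,K]$ can follow a steep step at the origin only by becoming large elsewhere.

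\begin{lemma}\label{lem:aux}
For each integer $q\ge14$ there are $h,a\in(0,1/2]$ and $K_1$ such that $W(s)=\clip(s/h)$ has the following property. Let $K\ge K_1$ be odd, and let $P$ be a real polynomial of degree at most $K$ with $|P|\le K^6$ on $[-K,K]$. Then there is a point $s_0$ with $1+|s_0|\le K^{7/q}\le K/2$ such that
\[
|W(s)-P(s)|\ge a(1+|s_0|)^q\qquad\text{whenever }|s-s_0|\le2a .
\]
\end{lemma}

\begin{proof}
We first prove a weighted form of Bernstein's inequality. With $C_q=2(q+1)3^q$,
\begin{equation}\label{wB}
|P(u)|\le B(1+|u|)^q\ \text{ on }[-K,K]\quad\Longrightarrow\quad|P'(s)|\le C_qB(1+|s|)^q\ \text{ for }|s|\le K/2 .
\end{equation}
Since $K$ is odd, $A(v)=2T_K(v/(2K))/v$ is an even polynomial of degree $K-1$ with $|A(0)|=1$. From $|T_K(y)|\le\min\{1,K|y|\}$ on $[-1,1]$, we get $|A(v)|\le3/(1+|v|)$ for $|v|\le2K$. The polynomial $u\mapsto P(u)A(u-s)^q$ has degree at most $(q+1)K$. It is bounded by $3^qB(1+|s|)^q$ on $[-K,K]$, because $1+|u|\le(1+|s|)(1+|u-s|)$. Its derivative at $u=s$ is $\pm P'(s)$. Bernstein's inequality on $[-K,K]$ now gives \eqref{wB}.

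Set $h=1/(2^{q+2}C_q)$, and let $s_0$ attain
\[
E=\max_{|s|\le K}\frac{|W(s)-P(s)|}{(1+|s|)^q}.
\]
Then \eqref{wB} applies with $B=E+1$. If $E\le1$, it gives $|P(h)-P(-h)|\le1$. As $W(h)-W(-h)=2$, we then have $|W-P|\ge1/2$ at $h$ or at $-h$. In every case, therefore, $E\ge2^{-q-1}$. It follows that $(1+|s_0|)^q\le2^{q+1}(K^6+1)\le K^7$ for large $K$.

By \eqref{wB}, the Lipschitz constant of $W-P$ on $[s_0-1,s_0+1]$ is at most
\[
h^{-1}+2^qC_q(E+1)(1+|s_0|)^q\le C_q'\,E(1+|s_0|)^q,
\]
where $C_q'\ge1$ depends only on $q$. Hence $|W-P|\ge\frac12E(1+|s_0|)^q$ within distance $1/(2C_q')$ of $s_0$. Take $a=\min\{2^{-q-2},1/(4C_q')\}$.
\end{proof}

\end{document}
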